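# On Kernel Estimates of Probability Densities with Windows Chosen from the Past

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimation of the marginal density $f$ at a point $x$ is considered for stationary processes whose strong mixing coefficients are of order $k^{-2}$ and whose conditional densities given the past are bounded. When these conditional densities satisfy a fixed Taylor condition of order $s$ at $x$, and $f(x)>0$, the local asymptotic minimax risk for $f^{(r)}(x)$, $r<s$, is found exactly for every bounded, continuous, symmetric and monotone loss. A sample of $n$ dependent observations is worth $ne^{D}$ independent ones, where $D\ge 0$ is a Rényi divergence. The bound is attained, without knowledge of the dependence, by combining kernel estimates in which the window of each observation is a function of its predecessors. For observations in $[0,1]$ whose conditional smoothness degenerates near an unknown set of codimension $\beta$ in the space of the last $m$ values, the minimax rate for $f(x)$ is found up to logarithmic factors. It is polynomially faster than the best rate of estimates which have nonrandom windows or ignore the order of the data exactly when $m/2<\beta<s$.

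AMS Subject Classification: Primary 62G07, 62G20; Secondary 62C20, 62M09

Key-words: Density estimation, Variable window, Strong mixing, Local minimax risk, Effective sample size

## 1. Introduction.

Let $\{X_j\}$ be a strictly stationary process with marginal density $f$. The two classical estimates of $f(x)$ are

$$\hat f_n(x)=\frac1{na_n}\sum_{j=1}^nK\Big(\frac{X_j-x}{a_n}\Big)\tag{1.1}$$

and

$$f_n(x)=\frac1n\sum_{j=1}^n\frac1{a_j}K\Big(\frac{X_j-x}{a_j}\Big).\tag{1.2}$$

Robinson [16], Castellana and Leadbetter [5], Masry [15] and Abdul-Al [1] showed, under conditions on mixing and on joint densities, that these estimates have the same asymptotic variance as for independent data. Independence has also been the benchmark of the minimax theory. Gannaz and Wintenberger [9] and Bertin and Klutchnikoff [4] give adaptive estimates which reach the independent rates up to logarithms. Faster rates are known in continuous time [5], and under structural assumptions, as in the work of Schick and Wefelmeyer [18] on linear processes with independent innovations.

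Abdul-Al [1] motivates (1.2) by the expectation that, for dependent data, something can be gained by giving each observation its own window. With nonrandom windows, however, the limiting variance found there does not involve the dependence. Our aim is to show that the expectation is correct once $a_j$ may depend on $X_{j-1},X_{j-2},\dots$, and to find the largest gain available to any estimate.

The reason for a gain is that $f(x)=Ep_j(x)$, where $p_j$ is the conditional density of $X_j$ given the past. The $j$-th term of (1.2) has conditional variance of order $p_j(x)/a_j$, and its bias is governed by the smoothness of $p_j$. Both change with the past. We prove two results for processes with bounded conditional densities and strong mixing coefficients of order $k^{-2}$.

Theorem 3.2 assumes that the $p_j$ are uniformly smooth of order $s$ at $x$ and that $f(x)>0$. It shows that the exact local minimax risk for $f^{(r)}(x)$, for bounded continuous symmetric monotone losses, is that of the independent case with $f(x)$ replaced by

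$$f_*(x)=\{Ep_1(x)^\theta\}^{1/\theta},\qquad \theta=\frac{s-r}{s+r+1}.\tag{1.3}$$

This is strictly smaller than $f(x)$ unless $p_1(x)$ is nonrandom.

Theorem 3.3 treats observations in $[0,1]$ and lets the smoothness degenerate near an unknown set of codimension $\beta$ in the space of the last $m$ values. Up to logarithms, the minimax root mean square error for $f(x)$ is $n^{-\kappa}$, while nonrandom windows and order-free estimates cannot improve on $n^{-\kappa_0}$. Here

$$\kappa=\min\Big\{\frac s{2s+1},\frac\beta{1+\min(2\beta,m)}\Big\},\qquad \kappa_0=\min\Big\{\frac s{2s+1},\frac\beta{1+2\beta}\Big\}.\tag{1.4}$$

Several of our tools are borrowed. The Taylor classes are those of Sacks and Ylvisaker [17], and the passage to a rescaled white noise problem follows Low [14] and Donoho and Low [7]. The martingale decomposition is used as in Wu and Mielniczuk [20]. The selection rule is of the type of Goldenshluger and Lepski [10], and dyadic partitions were used for conditional densities by Akakpo and Lacour [3]. The threshold $\beta=m/2$ is analogous to the square root threshold for sparse linear functionals in Collier, Comminges and Tsybakov [6], and the mixture bound is the second moment method of Ingster [13]. Abramson [2] varied the window with the position of the observation itself, which is a different device.

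## 2. Preliminaries and Notations

Let $\mathcal F_j=\sigma(X_i;\,i\le j)$. Let $\alpha(k)$ be the supremum of $|P(AB)-P(A)P(B)|$ over $A\in\mathcal F_0$ and $B\in\sigma(X_i;\,i\ge k)$. For bounded $\xi,\eta$ measurable with respect to these two $\sigma$-algebras, we have [11]

$$|\mathrm{cov}(\xi,\eta)|\le4\alpha(k)\|\xi\|_\infty\|\eta\|_\infty .\tag{2.1}$$

Two facts about martingales will be used.

* If the increments in an array are bounded by constants tending to zero, and their conditional covariances sum in probability to a constant matrix, then the sums are asymptotically normal with that covariance [11].
* If a martingale $M$ starts at zero and has increments bounded by $c$, then (Freedman [8])

$$P(|M_n|\ge v,\ \langle M\rangle_n\le\sigma^2)\le2\exp\{-v^2/(2\sigma^2+2cv)\}.\tag{2.2}$$

Throughout, $p_j$ is a stationary version of the conditional density of $X_j$ given $\mathcal F_{j-1}$, and $f=Ep_1$. We fix $x$, $s>0$, $L>0$, $H\ge1$ and an integer $0\le r<s$. The word *polynomial* means a polynomial of degree less than $s$. Estimates may be randomized. For integers $0\le i<s$, let $K_i$ be a bounded function supported in $[-1,1]$ such that $\int K_iT=T^{(i)}(0)$ for every polynomial $T$.

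**Condition 1:** We have $p_j\le H$, and there is a polynomial $T_j$ with $\mathcal F_{j-1}$-measurable coefficients such that

$$p_j(x+u)=T_j(u)+R_j(u),\qquad |R_j(u)|\le L|u|^s\quad(|u|\le1).$$

We write $p_j^{(i)}(x)=T_j^{(i)}(0)$ and $f^{(i)}(x)=Ep_1^{(i)}(x)$. This is the usual derivative when the latter exists. The coefficients of $T_j$ are bounded, so that

$$|p_j(x+u)-p_j(x)|\le C|u|^{\min(s,1)}\quad(|u|\le1).\tag{2.3}$$

Let $\mathcal P$ be the set of stationary laws satisfying Condition 1, with the topology of weak convergence of finite-dimensional distributions. Let $\mathcal P_n$ consist of those with $\alpha(k)\le k^{-2}\log n$ for all $k\ge1$. A member of $\mathcal P$ with $\alpha(k)=O(k^{-2})$ lies in $\mathcal P_n$ for large $n$. In particular this is so for Markov processes satisfying Doeblin's condition $(D_0)$ or the condition $G_2$ considered in [1]. With $f_*$ as in (1.3), put

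$$\tau_*(P)=L^{\frac{2r+1}{2s+1}}f_*(x)^{\frac{s-r}{2s+1}},\qquad\psi_n(P)=\tau_*(P)\,n^{-\frac{s-r}{2s+1}}.\tag{2.4}$$

**Condition 2:** The $X_j$ take values in $[0,1]$, and $0<x<1$. An integer $m\ge1$ and a number $0<\beta\le m$ are given, and $Z_j=(X_{j-m},\dots,X_{j-1})$. Moreover:

(i) $p_j\le H$ and $\alpha(k)\le Hk^{-2}$;

(ii) there is a function $\ell:[0,1]^m\to[0,1]$, with Lipschitz constant at most 1 in the maximum norm, such that $\{\ell\le t\}$ has volume at most $Ht^\beta$ for all $t>0$;

(iii) there is a polynomial $T_j$ with $\mathcal F_{j-1}$-measurable coefficients such that
$$|p_j(x+u)-T_j(u)|\le H\{|u|/\ell(Z_j)\}^s\qquad(|u|\le\ell(Z_j)).$$

Let $\mathcal Q$ be the set of stationary laws satisfying Condition 2. The function $\ell$ is unknown and varies with the law. Typically, $\ell(z)$ is the distance from $(z,x)$ to the singular set of a transition density.

A *rule* is a continuous function $w$ of finitely many variables, bounded away from $0$ and $\infty$. We write $w_j$ for its value at the observations immediately preceding $X_j$. For $P\in\mathcal P$ define

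$$A(w)=Ew_1^{s-r},\qquad V(w)=E[p_1(x)w_1^{-2r-1}],\qquad\tau(w,P)=\max\{LA(w),V(w)^{1/2}\}.$$

**Lemma 2.1.** For each rule $w$, the function $\tau(w,\cdot)$ is continuous on $\mathcal P$. There are rules $w^{(1)},w^{(2)},\dots$ such that $\inf_i\tau(w^{(i)},P)=\tau_*(P)$ for every $P\in\mathcal P$ with $f(x)>0$.

**Proof.** Clearly $A(w)$ is continuous. By (2.3), $V(w)$ is the uniform limit, as $b\to0$, of the continuous functionals
$$E\big[w_1^{-2r-1}b^{-1}(1-|X_1-x|/b)_+\big].$$

Since $(2r+1)\theta=(s-r)(1-\theta)$, Hölder's inequality gives $Ep_1(x)^\theta\le V^\theta A^{1-\theta}$. Hence

$$\tau\ge(LA)^{\frac{2r+1}{2s+1}}V^{\frac{s-r}{2s+1}}=L^{\frac{2r+1}{2s+1}}\big(VA^{(1-\theta)/\theta}\big)^{\frac{s-r}{2s+1}}\ge\tau_*.\tag{2.5}$$

Multiplying $w$ by a constant leaves the middle terms unchanged, and a suitable constant makes the first inequality an equality. For the $\mathcal F_0$-measurable variable $w_1=(p_1(x)+\eta)^{1/(s+r+1)}$ we have $V\le A=E(p_1(x)+\eta)^\theta$. So the second inequality becomes sharp as $\eta\to0$.

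For all integers $m,k\ge1$, take a countable family of continuous maps $\mathbb R^m\to[1/k,k]$ which is dense for uniform convergence on compact sets. Every $\mathcal F_0$-measurable variable with values in $[1/k,k]$ is a limit in probability of members of these families with that $k$. An enumeration of all the families therefore has the required property. □

A *loss* is an even continuous function $\Lambda:\mathbb R\to[0,1]$ which is nondecreasing on $[0,\infty)$. It is uniformly continuous, and

$$\sup_u|\Lambda(cu)-\Lambda(u)|\to0\quad\text{as }c\to1.\tag{2.6}$$

The limit problem is the following. One observes $Y(\phi)=\int\phi g+W(\phi)$ for compactly supported $\phi\in L^2(\mathbb R)$, where $W$ is standard Gaussian white noise. The drift $g$ belongs to the set $G$ of compactly supported functions for which some polynomial $T_g$ satisfies $|g(u)-T_g(u)|\le|u|^s$ on $\mathbb R$. This polynomial is unique, and the quantity to be estimated is $\vartheta(g)=T_g^{(r)}(0)$.

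Let $\mathcal R$ be the supremum of the Bayes risks for the loss $\Lambda$ over finitely supported priors on $G$. It depends only on $r$, $s$ and $\Lambda$.

**Lemma 2.2.** For every $\varepsilon>0$ there is an estimate

$$\delta(Y)=Y(K_r)+F\big(Y(\phi_1),\dots,Y(\phi_k),\zeta\big)\tag{2.7}$$

such that $E\Lambda(\delta(Y))\le\mathcal R+\varepsilon$ for every drift $\rho$ with $|\rho(u)|\le|u|^s$. Here the $\phi_i$ are bounded, compactly supported and orthogonal to all polynomials, $\zeta$ is an independent random element, and $F(\cdot,\zeta)$ is continuous.

Adding a polynomial $T$ to the drift adds $T^{(r)}(0)$ to (2.7). Thus the lemma also shows that $\mathcal R$ is the minimax risk of the limit problem.

**Proof.** Put $\hat T(u)=\sum_iY(K_i)u^i/i!$. Its coefficients are bounded in $L^1$, uniformly in $\rho$. Let $U$ be an independent polynomial with independent coefficients uniform on $[-c,c]$. For large $c$, the laws of $(Y,U-\hat T)$ and $(Y,U)$ are within $\varepsilon/2$ in total variation, uniformly in $\rho$.

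Choose $c'\ge1$ so that every polynomial $T$ with coefficients in $[-c,c]$ satisfies $|T(u)|\le|u|^s$ for $|u|\ge c'$. The functions $(T+\rho)1_{[-c',c']}$ then form a subset $G_c$ of $G$. The map $(T,\rho)\mapsto T+\rho$ is injective and weakly continuous on a compact set. Hence $G_c$ is weakly compact in $L^2[-c',c']$, and $\vartheta$ is weakly continuous on it.

Call an estimate *elementary* if it is a continuous function of finitely many $Y(\phi')$, with $\phi'$ bounded and supported in $[-c',c']$. Its risk is weakly continuous on $G_c$. We claim that some finite mixture $d$ of elementary estimates has risk at most $\mathcal R+\varepsilon/2$ throughout $G_c$.

Otherwise, separation of convex sets in $C(G_c)$ gives a Borel prior $\Pi$ under which every elementary estimate has average risk at least $\mathcal R+\varepsilon/2$. The restriction of $Y$ to $[-c',c']$ is sufficient, and every function of it is a limit in probability of elementary estimates under the $\Pi$-mixture. So the Bayes risk of $\Pi$ is at least $\mathcal R+\varepsilon/2$.

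On the other hand, by separability we can replace $\Pi$ by a finitely supported prior so that, outside a set of small probability, $g$ moves little in norm and $\vartheta(g)$ moves little. The laws of $Y$ under $g$ and $g'$ are within $\|g-g'\|_2$ in total variation. Hence all average risks change by a uniformly small amount, and the Bayes risk of $\Pi$ is at most $\mathcal R$. This proves the claim.

Now define

$$\delta(Y)=d\big(Y+(U-\hat T)\,du\big)-(U-\hat T)^{(r)}(0).$$

If $U-\hat T$ is replaced by $U$, the data seen by $d$ have drift $(U+\rho)1_{[-c',c']}\in G_c$, and the risk is at most $\mathcal R+\varepsilon/2$. So $\delta$ has risk at most $\mathcal R+\varepsilon$. Finally, $\hat T^{(r)}(0)=Y(K_r)$, and

$$Y(\phi')-\int\phi'\hat T=Y(\phi),\qquad\phi=\phi'-\sum_i\frac{K_i}{i!}\int\phi'(u)u^i\,du .$$

This $\phi$ is orthogonal to all polynomials, which gives the form (2.7). □

## 3. Main Results

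We first find the limit law of kernel estimates whose windows are given by a rule $w$ of $m$ variables. Put $h=n^{-1/(2s+1)}$ and

$$a_j=hw_j,\qquad S_n(\phi)=\frac1n\sum_{j=1}^n\frac1{a_j^{r+1}}\,\phi\Big(\frac{X_j-x}{a_j}\Big).\tag{3.1}$$

For $j\le m$, the unobserved arguments of $w$ may be replaced by zeros. This changes $S_n(\phi)$ by $O(n^{-1}h^{-r-1})=o(h^{s-r})$ and will be ignored.

**Lemma 3.1.** Let $\phi_0,\dots,\phi_k$ be bounded and compactly supported. Suppose that, for all polynomials $T$, $\int\phi_0T=T^{(r)}(0)$ and $\int\phi_iT=0$ for $i\ge1$. Let $P_n\in\mathcal P_n$, and suppose $A(w)\to A$ and $V(w)\to V$ along $P_n$. Then every subsequence has a further subsequence along which, under $P_n$,

$$h^{r-s}\big(S_n(\phi_0)-f^{(r)}(x),\,S_n(\phi_1),\dots,S_n(\phi_k)\big)\ \Rightarrow\ \Big(\int\phi_i\rho+V^{1/2}W(\phi_i)\Big)_{0\le i\le k},$$

for some nonrandom $\rho$ with $|\rho(u)|\le LA|u|^s$.

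**Proof.** For $0<b\le1$, Condition 1 gives

$$p_j^{(i)}(x)=E\big[b^{-i-1}K_i((X_j-x)/b)\mid\mathcal F_{j-1}\big]+O(b^{s-i}).$$

Let $\eta$ be $\mathcal F_0$-measurable with $|\eta|\le1$. Let $\chi_j$ be a fixed bounded function of $X_{j-m},\dots,X_{j-1}$, and let $j>m$. By (2.1), followed by optimization in $b$,

$$|\mathrm{cov}(\eta,\chi_jp_j^{(i)}(x))|\le C\inf_{0<b\le1}\{\alpha(j-m)b^{-i-1}+b^{s-i}\}\le C\alpha(j-m)^{\frac{s-i}{s+1}}.\tag{3.2}$$

Taking $i=r$ and $\chi_j=1$, we obtain

$$\mathrm{var}\Big(\frac1n\sum p_j^{(r)}(x)\Big)\le C(\log n)^2n^{-\min\{1,\,2(s-r)/(s+1)\}}=o(h^{2(s-r)}).\tag{3.3}$$

Taking $i=0$, we find that $n^{-1}\sum p_j(x)w_j^{-2r-1}\to V$ in probability.

Fix $i$, and let $\xi_j=a_j^{-r-1}\phi_i((X_j-x)/a_j)$. For large $n$,

$$E[\xi_j\mid\mathcal F_{j-1}]=1_{\{i=0\}}\,p_j^{(r)}(x)+B_j,\qquad B_j=a_j^{-r}\int\phi_i(u)R_j(a_ju)\,du,$$

and $|B_j|\le Ch^{s-r}$. For $j\ge\sqrt n$ we have $\alpha(j-m)=O(n^{-1}\log n)=o(h^{s+1})$. Hence (2.1) and (3.2) give

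$$|\mathrm{cov}(B_0,B_j)|\le|\mathrm{cov}(B_0,\xi_j)|+|\mathrm{cov}(B_0,p_j^{(r)}(x))|=o(h^{2(s-r)})$$

uniformly in such $j$. It follows that

$$h^{r-s}\,\frac1n\sum B_j=\int\phi_i\rho_n+o_P(1),\qquad\rho_n(u)=h^{r-s}E[a_1^{-r}R_1(a_1u)].$$

On the supports of the $\phi_i$ we have $|\rho_n(u)|\le LA(w)|u|^s$. A subsequence of $\rho_n$ therefore converges weakly there to a function $\rho$ as in the statement.

It remains to treat the martingale differences $h^{r-s}n^{-1}(\xi_j-E[\xi_j\mid\mathcal F_{j-1}])$. They are bounded by $Ch^s$. By (2.3) and $nh^{2s+1}=1$, the conditional covariances for the indices $i,i'$ sum to

$$\frac1n\sum p_j(x)w_j^{-2r-1}\int\phi_i\phi_{i'}+o(1)\ \to\ V\int\phi_i\phi_{i'}.$$

The martingale central limit theorem and (3.3) complete the proof. □

For $P_0\in\mathcal P$ with $f(x)>0$, a neighborhood $\mathcal U$ of $P_0$, and an estimate $\tilde f_n$ based on $X_1,\dots,X_n$, define

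$$\mathcal R_n(\tilde f_n,\mathcal U)=\sup_{P\in\mathcal U\cap\mathcal P_n}E_P\,\Lambda\Big(\frac{\tilde f_n-f_P^{(r)}(x)}{\psi_n(P_0)}\Big).$$

**Theorem 3.2.** Let $\Lambda$ be a loss.

(a) For every $P_0\in\mathcal P$ with $f(x)>0$ and every neighborhood $\mathcal U$ of $P_0$,
$$\liminf_{n\to\infty}\ \inf_{\tilde f_n}\ \mathcal R_n(\tilde f_n,\mathcal U)\ge\mathcal R.$$

(b) There is one sequence of estimates $f_n^*$, depending only on $x,r,s,L,H$ and $\Lambda$, such that for every such $P_0$,
$$\inf_{\mathcal U}\ \limsup_{n\to\infty}\ \mathcal R_n(f_n^*,\mathcal U)=\mathcal R.$$

**Proof.** (a) We may suppose that $\mathcal U$ is open. The first step is to replace $P_0$ by a nearby process which can be perturbed.

Let $q(z,\cdot)$ be a measurable family of densities indexed by the finite words $z$ of real numbers, and let $0<\gamma<1$. Define a Markov chain of words $\omega_j$ as follows. Given $\omega_j$, draw $X_j$ from $q(\omega_j,\cdot)$. With probability $\gamma$ let $\omega_{j+1}$ be empty, and otherwise append $X_j$ to $\omega_j$. Let $P^q$ be the law of $\{X_j\}$ in the stationary version. Three properties will be needed.

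* Coupling at the first empty word gives $\alpha(k)\le(1-\gamma)^k$.
* If $\sup_z\|q(z,\cdot)-q'(z,\cdot)\|_1\le\varepsilon'$, then coupling from the last empty word shows that the two laws of $(\omega_1,X_1,\dots,X_k)$ are within $\varepsilon'(k+1/\gamma)$ in total variation.
* If every $q(z,\cdot)$ satisfies the bounds of Condition 1, then $P^q\in\mathcal P$, since these bounds are preserved by conditional expectation.

For $z$ of length $k$, let $q^0(z,\cdot)$ be the conditional density under $P_0$ of an observation given the $k$ preceding ones. After redefinition on null sets, it satisfies the bounds of Condition 1 for every $z$. Let $R(z,u)$ be its remainder. As $\gamma\to0$ we have $P^{q^0}\to P_0$. By martingale convergence we also have $Eq^0(\omega_1,x)^\theta\to E_{P_0}p_1(x)^\theta$. Put

$$q(z,x+u)=(1-\varepsilon)\big\{q^0(z,x+u)-R(z,u)1_{\{|u|\le\eta\}}\big\}+\tfrac\varepsilon4\,1_{\{|u|\le2\}}+c(z)1_{\{1<u\le2\}},$$

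where $c(z)=O(\eta^{s+1})$ makes the integral equal to 1. Choose $\gamma$, then $\varepsilon$, then $\eta$ small. Then $P^q\in\mathcal U$, and $J=Eq(\omega_1,x)^\theta$ is as close as we wish to $E_{P_0}p_1(x)^\theta$. Moreover $\varepsilon/8\le q\le H-\varepsilon/2$ for $|u|\le2$. The Taylor remainder of $q$ vanishes for $|u|\le\eta$ and is at most $(1-\varepsilon)L|u|^s$ for $|u|\le1$.

Next we perturb $q$. Define $b=b_n$ by $nL^2b^{2s+1}J=1$, and let $a=a(z)=b\,q(z,x)^{1/(s+r+1)}$. For $g\in G$ put

$$q_{n,g}(z,x+u)=q(z,x+u)+La^sg(u/a)-La^{s+1}\Big(\int g\Big)1_{\{1<u\le2\}}.$$

For large $n$ this is a density bounded by $H$. Take as its Taylor polynomial that of $q$ plus $La^sT_g(u/a)$. For $|u|\le\eta$ the remainder is at most $L|u|^s$, by the definition of $G$. For $\eta<|u|\le1$ the same bound holds for large $n$, since $g(u/a)=0$ there and $a^sT_g(u/a)\to0$ uniformly. Also $\sup_z\|q_{n,g}-q\|_1=O(b^{s+1})$. Thus $P^{q_{n,g}}\in\mathcal U\cap\mathcal P_n$ for large $n$.

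The perturbation changes $f^{(r)}(x)$ by

$$LE[a^{s-r}]\,\vartheta(g)+O(b^{s+1})=\tilde\psi_n\{\vartheta(g)+o(1)\},\qquad\tilde\psi_n=Lb^{s-r}J.\tag{3.4}$$

Here $\tilde\psi_n$ is the expression (2.4) with $J^{1/\theta}$ in place of $f_*(x)$.

Reveal $\omega_1,\dots,\omega_n$ to the statistician, which can only reduce the risk. At a cost $o(1)$ in total variation, we may give $\omega_1$ its unperturbed law. The likelihood ratio is then

$$\mathcal L_n(g)=\prod_{j=1}^n(1+\xi_j(g)),\qquad\xi_j(g)=\frac{q_{n,g}-q}{q}(\omega_j,X_j).$$

Under $q$, the $\xi_j(g)$ are martingale differences bounded by $Cb^s$. By the ergodic theorem, their conditional covariances for $g,g'$ sum to

$$L^2b^{2s+1}\sum_{j=1}^nq(\omega_j,x)^\theta\int gg'+o(1)\ \to\ \int gg'.$$

Hence $\log\mathcal L_n(g)\Rightarrow W(g)-\frac12\int g^2$, jointly for finitely many $g$. These are the log-likelihood ratios of the limit problem.

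Take a prior with masses $\pi_i$ at finitely many points $g_i$. By (3.4), the Bayes risk in the scale $\tilde\psi_n$ is at least

$$E\inf_{t\in\mathbb R}\sum_i\pi_i\mathcal L_n(g_i)\Lambda(t-\vartheta(g_i))-o(1).$$

The infimum is a nonnegative continuous function of the likelihood ratios. So the lower limit is at least the Bayes risk of the same prior in the limit problem. Take the supremum over priors. The constant ratio $\tilde\psi_n/\psi_n(P_0)$ can be made arbitrarily close to 1, and (a) follows from (2.6).

(b) Fix $N$, and take $\delta$ from Lemma 2.2 with $\varepsilon=1/N$. For each of the rules $w=w^{(1)},\dots,w^{(N)}$ of Lemma 2.1, compute

$$\hat A=\frac1n\sum w_j^{s-r},\qquad\hat V=\frac1n\sum w_j^{-2r-1}\,n^{1/4}\big(1-n^{1/4}|X_j-x|\big)_+,$$

and $\hat\tau=\max(L\hat A,\hat V^{1/2})$. By (2.1) and (2.3), these are consistent for $A(w)$, $V(w)$ and $\tau(w,P)$, uniformly on $\mathcal P_n$.

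Let $U_1,\dots,U_N$ be independent uniform variables on $[0,1]$. Select the rule $w^{(i)}$ which minimizes $\hat\tau+U_i/N$. With this rule and an independent white noise $W'$, put

$$\hat\psi=\hat\tau h^{s-r},\qquad\hat Y(\phi)=S_n(\phi)/\hat\psi+(1-\hat V/\hat\tau^2)^{1/2}W'(\phi),\qquad f^*_{n,N}=\hat\psi\,\delta(\hat Y).$$

Let $\tau_N(P)=\min_{i\le N}\tau(w^{(i)},P)+1/N$. We claim that

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n}E_P\Lambda\Big(\frac{f^*_{n,N}-f^{(r)}(x)}{\tau_N(P)h^{s-r}}\Big)\le\mathcal R+\frac1N.\tag{3.5}$$

It suffices to consider sequences $P_n\in\mathcal P_n$ along which all $A(w^{(i)})$ and $V(w^{(i)})$ converge and the conclusion of Lemma 3.1 holds for all $N$ rules. Condition on $U_1,\dots,U_N$. For almost all their values, one fixed rule is selected with probability tending to 1. Its limiting value $\tau$ is positive and at most $\lim\tau_N(P_n)$.

By Lemma 3.1 and (2.7), the variable $(f^*_{n,N}-f^{(r)}(x))/\hat\psi$ converges in law to $\delta(Y)$. Here $Y$ has unit noise level and drift $\rho/\tau$, and $|\rho(u)/\tau|\le|u|^s$. Lemma 2.2 and the monotonicity of $\Lambda$ give (3.5).

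Choose $N_n\to\infty$ so slowly that the supremum in (3.5), with $N=N_n$, is at most $\mathcal R+2/N_n$ for large $n$. Let $f_n^*=f^*_{n,N_n}$. Given $P_0$ and $c>1$, Lemma 2.1 provides $N$ and $\mathcal U$ with $\tau_N\le c\,\tau_*(P_0)$ on $\mathcal U$. Since $\tau_{N_n}\le\tau_N$ for large $n$,

$$\limsup_n\mathcal R_n(f_n^*,\mathcal U)\le\mathcal R+\sup_u|\Lambda(cu)-\Lambda(u)|.$$

Let $c\to1$ and use (a). □

**Remark 1.** If $P_0$ is an independent sequence, then so are all the processes used in the proof of (a). Thus $\mathcal R$ is also the local minimax risk of the classical problem, in the scale (2.4) with $f(x)$ in place of $f_*(x)$. For every loss, therefore, $n$ dependent observations are worth $ne^D$ independent ones, where

$$D=\log\frac{f(x)}{f_*(x)}=-\frac1\theta\log E\Big(\frac{p_1(x)}{f(x)}\Big)^\theta.$$

This is the Rényi divergence of order $1-\theta$ of the law of the past from its conditional law given $X_1=x$. By Jensen's inequality $D\ge0$, with equality only if $p_1(x)$ is nonrandom.

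For the standard Gaussian autoregression of first order with correlation $\varrho$, Condition 1 holds for large $L$ and $H$, and a Gaussian integral gives

$$e^D=\Big\{\frac{1-(1-\theta)\varrho^2}{(1-\varrho^2)^{1-\theta}}\Big\}^{1/(2\theta)}\exp\Big\{\frac{(1-\theta)\varrho^2x^2}{2(1-(1-\theta)\varrho^2)}\Big\}.$$

With $s=2$, $r=0$ and $\varrho=0.9$, this is about $1.2$ at $x=0$ and $2.5$ at $x=2$. It is unbounded as $|x|\to\infty$ or $|\varrho|\to1$.

**Remark 2.** The same gain appears for a single estimate $S_n(\phi_0)$. By Lemma 3.1, its limit law has bias at most $LA\int|u|^s|\phi_0|$ and variance $V\int\phi_0^2$. After the scale of $w$ is optimized, the resulting bound on the mean square error depends on the rule only through $VA^{(1-\theta)/\theta}$. This equals $f(x)$ for a common window, and its infimum is $f_*(x)$ by Lemma 2.1. For $s=2$ and $r=0$, the window of $X_j$ should be proportional to the cube root of $p_j(x)$.

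Second, we consider the rate of convergence under Condition 2. It is convenient to take the sample to be $X_{1-m},\dots,X_n$. For an estimate $\tilde f_n$ of $f(x)$, let

$$\mathcal E(\tilde f_n)=\sup_{P\in\mathcal Q}\{E_P(\tilde f_n-f(x))^2\}^{1/2}.$$

**Theorem 3.3.** Let $0<s\le s_0$ and $0<\beta\le m$, and let $H$ be sufficiently large in terms of $m,s,x$. Let $\kappa$ and $\kappa_0$ be given by (1.4). There are constants $c,C>0$ such that the following hold for large $n$.

(a) There is an estimate $f_n^*$, depending only on $x,m,s_0$ and $H$, with $\mathcal E(f_n^*)\le Cn^{-\kappa}(\log n)^2$. It has the form (1.2), truncated to $[0,H]$, with $a_j$ a function of $Z_j$ selected from the data.

(b) Every estimate satisfies $\mathcal E(\tilde f_n)\ge c(n\log n)^{-\kappa}$.

(c) If $\tilde f_n$ is a symmetric function of the observations, or has the form $\sum_jg_{nj}(X_j)$ with nonrandom functions $g_{nj}$, then $\mathcal E(\tilde f_n)\ge cn^{-\kappa_0}$. The same bound holds for every estimate if the process is replaced by an independent sample from its marginal density.

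**Proof.** (a) Let $K$ be bounded and supported in $[-1,1]$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for integers $1\le i<s_0$. Write $K_a(u)=a^{-1}K(u/a)$ and $\lambda=n^{-1}\log n$. Condition 2 gives

$$\big|E[K_a(X_j-x)\mid\mathcal F_{j-1}]-p_j(x)\big|\le\Delta(Z_j,a),\qquad\Delta(z,a)=C\min\{1,(a/\ell(z))^s\}.\tag{3.6}$$

The function $\Delta$ is nondecreasing in $a$. The density of $Z_j$ is at most $H^m$. With $\sigma=\min(\beta,s)$, Condition 2(ii) therefore gives

$$E\Delta(Z_1,a)\le Ca^\sigma\log(e/a)\qquad(0<a\le1).\tag{3.7}$$

Let $\bar p=n^{-1}\sum p_j(x)$. Using (2.1), (3.6) and (3.7) with $a=k^{-2/(\sigma+1)}$, we get

$$|\mathrm{cov}(p_0(x),p_k(x))|\le Ck^{-2\sigma/(\sigma+1)}\log(ek).$$

Since $\beta\le m$, we have $\kappa\le\min\{1/2,\sigma/(\sigma+1)\}$. Hence

$$\|\bar p-f(x)\|_2\le Cn^{-\kappa}\log n.\tag{3.8}$$

A *scheme* $\mathsf a$ consists of a partition of $[0,1]^m$ into dyadic cubes $I$ of side at least $1/n$, together with a dyadic window $a_I\in[1/n,1]$ for each cube. Write $\mathsf a(z)=a_I$ for $z\in I$. Let $f_{\mathsf a}$ be (1.2) with $a_j=\mathsf a(Z_j)$. The scheme $\mathsf a\vee\mathsf a'$ is the pointwise maximum, on the common refinement of the two partitions.

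Let $N(I)$ be the number of $j\in\{1,\dots,n\}$ with $Z_j\in I$. Put

$$v(I,a)=C_0\Big\{\Big(\frac{N(I)\lambda}{na}\Big)^{1/2}+\frac\lambda a\Big\},\qquad v(\mathsf a)=\sum_Iv(I,a_I),\qquad B(\mathsf a)=\frac1n\sum_j\Delta(Z_j,\mathsf a(Z_j)).$$

The martingale part of $n^{-1}\sum1_I(Z_j)K_a(X_j-x)$ has increments at most $C/(na)$ and predictable variation at most $CN(I)/(n^2a)$. Apply (2.2) for each cube, each window and each possible value of $N(I)$. There are polynomially many such triples. So if $C_0=C_0(m,H,K)$ is large, then with probability at least $1-1/n$ all these martingales are bounded in absolute value by $v(I,a)$. We work on this event.

Each cube of the common refinement belongs to one of the two partitions, and $v(I,a)$ decreases in $a$. So the martingale part of $f_{\mathsf a\vee\mathsf a'}$ is at most $v(\mathsf a)+v(\mathsf a')$ in absolute value. The terms of $f_{\mathsf a\vee\mathsf a'}$ and $f_{\mathsf a'}$ differ only when $\mathsf a(Z_j)>\mathsf a'(Z_j)$. By (3.6), their predictable parts therefore differ by at most $2B(\mathsf a)$. Consequently the statistic

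$$\hat B(\mathsf a)=\max_{\mathsf a'}\big(|f_{\mathsf a\vee\mathsf a'}-f_{\mathsf a'}|-2v(\mathsf a')\big)_+$$

is at most $2B(\mathsf a)+v(\mathsf a)$.

Let $\hat{\mathsf a}$ minimize $\hat B+2v$, and let $f_n^*$ be $f_{\hat{\mathsf a}}$ truncated to $[0,H]$. Comparing both $f_{\hat{\mathsf a}}$ and $f_{\mathsf a}$ with $f_{\mathsf a\vee\hat{\mathsf a}}$ gives, for every $\mathsf a$,

$$|f_{\hat{\mathsf a}}-f_{\mathsf a}|\le\hat B(\mathsf a)+2v(\hat{\mathsf a})+\hat B(\hat{\mathsf a})+2v(\mathsf a)\le4B(\mathsf a)+6v(\mathsf a).$$

Thus $|f_{\hat{\mathsf a}}-\bar p|\le5B(\mathsf a)+7v(\mathsf a)$. By (2.1), $\mathrm{var}\,B(\mathsf a)\le C/n$. Also $EN(I)\le H^mn|I|$, where $|I|$ is the volume. Together with (3.8), this gives, for every nonrandom scheme,

$$\|f_n^*-f(x)\|_2\le C\sum_I\Big\{\int_I\Delta(z,a_I)\,dz+\Big(\frac{|I|\lambda}{a_I}\Big)^{1/2}+\frac\lambda{a_I}\Big\}+Cn^{-\kappa}\log n.\tag{3.9}$$

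We use two schemes. The first has a single cube and a window of order $\lambda^{1/(2\sigma+1)}$. By the integration which gave (3.7), the sum in (3.9) is then at most $C\lambda^{\kappa_0}\log n$.

For the second, let $t_0$ be the smallest dyadic number with $t_0^{m+1}\ge\lambda$. Starting from $[0,1]^m$, split every cube $I$ of side $t>t_0$ for which $\inf_I\ell<t$. On a terminal cube of side $t$ we have $\ell\le4t$, since either $t=1$ or its parent was split. So the terminal cubes of side $t$ have total volume at most $Ct^\beta$. If $t>t_0$, we also have $\ell\ge t$ on them.

Put $\mu_t=\lambda/t^{m+1}$, so that $\mu_t\le1$ and $\mu_{t_0}\ge2^{-m-1}$. On a terminal cube of side $t$, take the smallest dyadic $a_I\ge t\mu_t^{1/(2s+1)}$. It lies in $[1/n,t]$. Each of the three terms in braces in (3.9) is then at most $C|I|\mu_t^{s/(2s+1)}$. Summing over dyadic $t\in[t_0,1]$, we obtain

$$C\sum_tt^\beta\Big(\frac\lambda{t^{m+1}}\Big)^{\frac s{2s+1}}\le C\max\big\{\lambda^{\frac s{2s+1}},\lambda^{\frac\beta{m+1}}\big\}\log n.$$

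The better of the two schemes has exponent $\kappa$, which proves (a).

(b) By symmetry assume $x\ge1/2$, and let $\ell_0=1-x$. Fix a smooth $\varphi$ supported in $[-1,1]$, with $\int\varphi=0$, $\varphi(0)>0$ and $|\varphi|\le1/2$. Let $P^0$ be the law of independent uniform variables on $[0,1]$.

Independent sequences with density $1+t^s\varphi((y-x)/t)$ belong to $\mathcal Q$, with $\ell\equiv\ell_0$. Taking $t$ to be a small multiple of $n^{-1/(2s+1)}$ gives the usual two-point bound $cn^{-s/(2s+1)}$ for all estimates [19]. It remains to obtain the bounds which involve $\beta$.

We construct a random Cantor set. Let $k_i=2^{m\lfloor i(1-\beta/m)\rfloor}$ and $d_i=k_i/k_{i-1}\in\{1,2^m\}$. Start from $[0,1/4]^m$. At step $i$, divide each retained cube into $2^m$ equal cubes and retain $d_i$ of them, uniformly at random and independently for different cubes. After $J$ steps we have a union $S$ of $k_J$ cubes of side $t=2^{-J}/4$. Its volume is nonrandom and of exact order $t^\beta$.

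For large $J$, let $P^S$ be the stationary Markov process of order $m$ with transition density

$$1+1_S(z)\,\varphi((y-x)/t),\qquad0\le y\le1.$$

This density is at least $1/2$, so the process is geometrically mixing, uniformly in $S$ and $J$. Condition 2(iii) holds with $\ell(z)=\min\{\ell_0,t+\mathrm{dist}(z,S)\}$. The set $\{\ell\le u\}$ is empty for $u<t$. For $t\le u<\ell_0$, use the first level $i$ whose cubes have side at most $u$. Then $\{\ell\le u\}$ is covered by $k_i\le Cu^{\beta-m}$ cubes of side $3u$. So (ii) holds, and $P^S\in\mathcal Q$.

All conditional densities equal 1 on $[0,1/4]$, whence $P^S(Z_1\in S)=|S|$. The marginal density is therefore

$$f_S(y)=1+|S|\varphi((y-x)/t),\qquad\text{and}\qquad f_S(x)-1\ge ct^\beta.\tag{3.10}$$

The law of $Z_1$ is within $O(t)$ of the uniform law in total variation, so we may replace it by the uniform law. The likelihood ratio with respect to $P^0$ is then

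$$\mathcal L_S=\prod_{j=1}^n\{1+1_S(Z_j)\varphi((X_j-x)/t)\}.$$

Let $O=[x-t,x+t]$, which is disjoint from $[0,1/4]$. Let $\mathcal G$ record which observations fall in $O$, and the values of all the others. The indicators $1_S(Z_j)$ are $\mathcal G$-measurable. Under $P^0$, given $\mathcal G$, the values in $O$ are independent and uniform. With $c_\varphi=\frac12\int\varphi^2\le\frac14$, it follows that

$$E_0[\mathcal L_S\mathcal L_{S'}\mid\mathcal G]=\prod_j(1+c_\varphi1_{E_j}),\qquad E_j=\{Z_j\in S\cap S',\ X_j\in O\}.$$

Two events $E_j$ whose distinct indices differ by at most $m$ are disjoint. Events whose indices are more than $m$ apart are independent. Expanding the product, we get

$$E_0\mathcal L_S\mathcal L_{S'}\le\{1+c_\varphi P^0(E_1)\}^n\le\exp(nt^{m+1}\Gamma_J),\tag{3.11}$$

where $\Gamma_i$ is the number of cubes of level $i$ common to the two constructions.

For independent $S$ and $S'$, the sequence $\Gamma_i$ is a branching process with $\Gamma_0=1$. Its offspring numbers at step $i$ are at most $2^m$ and have mean $\nu_i=d_i^2/2^m$. For $0\le u\le2^{-m}$, the inequality $e^y\le1+y+y^2$ on $[0,1]$ gives

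$$Ee^{u\Gamma_i}\le E\exp\{\nu_iu(1+2^mu)\Gamma_{i-1}\}.$$

Put $u_J=nt^{m+1}$ and $u_{i-1}=\nu_iu_i(1+2^mu_i)$. Since $\nu_{i+1}\cdots\nu_J\le C2^{(J-i)(m-2\beta)}$, we have

$$u_J\,\nu_{i+1}\cdots\nu_J\le C_1nt^{1+\min(2\beta,m)}\qquad(0\le i\le J).$$

Take the smallest $J$ for which the right side is at most $2^{-m-2}/J$. Downward induction gives $u_i\le2^{-m-1}/J$ for all $i$, because $(1+1/(2J))^J<2$. Hence the expectation of the last member of (3.11) is at most $e^{u_0}$, which tends to 1.

Thus the $\chi^2$ distance between $P^0$ and the mixture of the $P^S$ tends to zero. By (3.10), every estimate has $\mathcal E\ge ct^\beta$. Since $t$ is of order $(n\log n)^{-1/(1+\min(2\beta,m))}$, (b) follows.

(c) Fix one realization $S$, now with $t$ of order $c_1n^{-1/(2\beta+1)}$, where $c_1$ is small. Then

$$(n+m)\int(f_S-1)^2\le Cnt^{2\beta+1}$$

is small. With (3.10), this gives the two-point bound $ct^\beta$ for independent samples.

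For $\tilde f_n=\sum g_{nj}(X_j)$, the Cauchy–Schwarz inequality gives

$$|E_S\tilde f_n-E_0\tilde f_n|\le\Big\{\mathrm{var}_0(\tilde f_n)\,(n+m)\int(f_S-1)^2\Big\}^{1/2}\le\mathcal E(\tilde f_n).$$

Hence $f_S(x)-1\le3\mathcal E(\tilde f_n)$.

Finally, a symmetric estimate is a function of $\mathcal G$ and of the unordered values in $O$. Replace the law of $Z_1$ as before. Then $\mathcal G$ has the same law under $P^0$ and $P^S$. Suppose that $N$ observations fall in $O$, and that $N_1$ of them have $j\ge1$ and $Z_j\in S$. Given $\mathcal G$, the likelihood ratio of the unordered values $y_1,\dots,y_N$ is

$$\sum_{k=0}^{N_1}\binom{N_1}k\binom Nk^{-1}\sum_{|A|=k}\ \prod_{i\in A}\varphi((y_i-x)/t),$$

where $A$ runs over subsets of $\{1,\dots,N\}$. (See Han and Niles-Weed [12] for expansions of this kind.) The products are orthogonal, so the second moment equals

$$\sum_k\binom{N_1}k^2\binom Nk^{-1}c_\varphi^k\le\exp(N_1^2/N).$$

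We have $N\ge nt$ with probability tending to 1, and $EN_1\le Cnt^{1+\beta}$. So with probability at least $0.9$, the ratio $N_1^2/N$ is at most $Cnt^{2\beta+1}$. For small $c_1$, the total variation distance between the two laws is therefore at most $1/2$, and again $\mathcal E\ge ct^\beta$.

In all three cases $t^\beta$ is of order $n^{-\beta/(2\beta+1)}$. Together with the bound $cn^{-s/(2s+1)}$ obtained in (b), this proves (c). □

**Remark 3.** By (3.6)–(3.8), the estimate (1.1) with a suitable window attains $n^{-\kappa_0}$ up to a logarithmic factor. So $\kappa_0$ is the exact exponent for both families of estimates in (c). From (1.4), $\kappa>\kappa_0$ if and only if $m/2<\beta<s$.

For example, let $m=\beta=1$ and $s>1$. For large $H$, the class then contains the Markov processes whose transition density is bounded above and below and has bounded derivatives away from finitely many curves crossing the line $y=x$ transversally. Over this class $\mathcal Q$, nonrandom windows cannot improve on $n^{-1/3}$. Windows chosen from the previous observation give $n^{-s/(2s+1)}$ up to logarithms.

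## Conclusions:

1. The agreement of the asymptotic variances of (1.1) and (1.2) with those for independent data does not extend to the best possible estimates. Under Condition 1, with $f(x)>0$ and the mixing rate stated, the effective sample size is exactly $ne^D$. It exceeds $n$ whenever the past affects the conditional density at $x$.

2. Under Condition 2, the order of the observations improves the exponent of the minimax rate exactly when $m/2<\beta<s$. The improved rate is attained, up to logarithms, without knowing $s$, $\beta$ or the location of the singularities.

3. In both cases the gain comes from giving each observation its own window, as was expected in [1]. The windows must depend on the preceding observations. Ours also depend on $n$, so the optimal estimates are not recursive in the computational sense.

4. Both results rest on smoothness of the conditional densities, which is a stronger assumption than smoothness of $f$. They concern a single point $x$, and the logarithmic factors in Theorem 3.3 are not claimed to be sharp.
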